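# A SHORT PROOF OF VAN LOAN'S FORMULA FOR THE REAL DISTANCE TO INSTABILITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Suppose a real stable matrix is strictly closer, in the Frobenius norm, to the real unstable matrices than to the singular ones. Van Loan expressed the squared distance to instability as a minimum over orthonormal pairs of vectors that obey a sign constraint. We prove his formula by projecting two vectors onto two lines. No frequency is optimized and no derivative is taken, and the sign constraint comes from the Cauchy–Schwarz inequality. Under the same hypothesis, the argument shows that the sign constraint may be omitted, and it identifies every minimal perturbation.

## 1. INTRODUCTION.

Let $A\in R^{n\times n}$, and write $\alpha(A)$ for the largest real part of an eigenvalue of $A$. We call $A$ *stable* when $\alpha(A)<0$ and *unstable* otherwise. For stable $A$, the real distance to instability is

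$$\beta_R(A)=\min\{\,\|E\|_F \mid \alpha(A+E)\ge 0,\ E\in R^{n\times n}\,\}. \tag{1.1}$$

Eigenvalues are continuous, so the admissible $E$ form a nonempty closed set and the minimum is attained. We call any minimizer a *minimal perturbation*. It satisfies

$$\alpha(A+E)=0, \tag{1.2}$$

since otherwise $(1-\epsilon)E$ would be admissible and of smaller norm for small $\epsilon>0$.

Vector norms are Euclidean throughout, and $\sigma_{min}(A)$ is the minimum of $\|Av\|$ over unit vectors $v\in R^n$. If $v$ attains this minimum, then $A-Avv^T$ is singular, and so

$$\beta_R(A)\le\sigma_{min}(A). \tag{1.3}$$

The main theorem of Van Loan (1985, Theorem 3.1) gives $\beta_R(A)$ when this inequality is strict. It says that $\beta_R(A)^2$ is then the minimum of

$$f(r,t)=\|Ar\|^2+\|At\|^2-(r^TAt)^2-(t^TAr)^2$$

over orthonormal $r,t\in R^n$ with $(r^TAt)(t^TAr)<0$. (The printed statement has $r^Tr+t^Tt=1$ in place of $\|r\|=\|t\|=1$. This is a misprint: Van Loan's proof and algorithm both use unit vectors, and Example 3.1 below shows that the printed normalization gives the wrong value.)

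The original proof, which is the only one we know of, starts from an eigenvector $x+iy$ of $A+E$ with eigenvalue $i\mu$ and $x^Ty=0$. It solves for $E$, minimizes over $\mu$, and differentiates the result with respect to an angle that measures $\|y\|/\|x\|$. After three degenerate cases are excluded, the stationarity equation yields the sign constraint and the formula.

We keep the choice of eigenvector and replace the calculation that follows it by two inequalities, (2.5) and (2.7). Two more of our ingredients are Van Loan's: the least squares identity (2.1) and the perturbation (2.3), both of which he records after his proof. Our contribution is to observe that (2.1) makes the optimization unnecessary, and that the sign constraint can be obtained without a stationarity equation.

The closest later argument that we know is that of Noferini and Poloni (2021) for the opposite problem, the nearest stable matrix. They too fix an orthonormal basis adapted to the perturbed matrix and then project. Numerical methods for (1.1) and its structured variants are given by Guglielmi, Gürbüzbalaban, Mitchell, and Overton (2017) and by Katewa and Pasqualetti (2018). Qiu et al. (1995) give a different formula for the 2-norm problem, and Noferini and Poloni (2026) survey matrix nearness problems in general. We use no result from these papers.

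The theorem is proved in §2. In §3 we read off two consequences and give the example.

## 2. THE FORMULA.

Given orthonormal $r,t\in R^n$, put

$$a=t^TAr,\qquad b=r^TAt.$$

Then $at$ is the orthogonal projection of $Ar$ onto $\mathrm{span}\{t\}$, and $br$ is that of $At$ onto $\mathrm{span}\{r\}$. Expanding the squares gives, for all real $p$ and $q$,

$$\|pt-Ar\|^2+\|qr-At\|^2=f(r,t)+(p-a)^2+(q-b)^2. \tag{2.1}$$

Recall also that $\|E\|_F^2=\sum_j\|Ew_j\|^2$ for any orthonormal basis $w_1,\dots,w_n$.

**THEOREM 2.1.** If $A\in R^{n\times n}$ is stable and $\beta_R(A)<\sigma_{min}(A)$, then

$$\beta_R(A)^2=\min\{\,f(r,t)\mid r,t\in R^n \text{ orthonormal},\ (r^TAt)(t^TAr)<0\,\}. \tag{2.2}$$

The equality remains true if the sign constraint is omitted.

**PROOF.** For any orthonormal pair $r,t$, the matrix

$$F=F(r,t)=(at-Ar)r^T+(br-At)t^T \tag{2.3}$$

has $\|F\|_F^2=f(r,t)$ by (2.1). Since $(A+F)r=at$ and $(A+F)t=br$, both of the numbers $\pm\sqrt{ab}$ are eigenvalues of $A+F$. One of them has non-negative real part, so

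$$\beta_R(A)^2\le f(r,t)\quad\text{for every orthonormal pair } r,t. \tag{2.4}$$

It remains to find one pair with $ab<0$ and $f(r,t)\le\beta_R(A)^2$.

Let $E$ be a minimal perturbation. For nonzero $w\in R^n$, the hypothesis gives $\|Ew\|<\sigma_{min}(A)\|w\|\le\|Aw\|$. Hence, by Cauchy–Schwarz,

$$(Aw)^T(A+E)w\ \ge\ \|Aw\|^2-\|Aw\|\,\|Ew\|\ >\ 0. \tag{2.5}$$

In particular $A+E$ is nonsingular, so by (1.2) it has an eigenvalue $i\mu$ with $\mu$ real and nonzero. Scale a corresponding eigenvector $z=x+iy$ by a complex number of modulus one so that $z^Tz$ is real, that is, $x^Ty=0$. We have $(A+E)x=-\mu y$ and $(A+E)y=\mu x$. Neither $x$ nor $y$ is zero, since otherwise both would be. Thus $r=x/\|x\|$ and $t=y/\|y\|$ are orthonormal, and there are real $p,q$ with

$$(A+E)r=pt,\qquad (A+E)t=qr,\qquad pq=-\mu^2<0. \tag{2.6}$$

Taking $w=r$ and $w=t$ in (2.5) gives $pa>0$ and $qb>0$. Therefore $ab<0$. Finally, by (2.6) and (2.1),

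$$\beta_R(A)^2=\|E\|_F^2\ \ge\ \|Er\|^2+\|Et\|^2=\|pt-Ar\|^2+\|qr-At\|^2\ \ge\ f(r,t). \tag{2.7}$$

Q.E.D.

The two parameters of the original proof, $\mu$ and $\|y\|/\|x\|$, enter here only through

$$p=-\mu\,\|y\|/\|x\|,\qquad q=\mu\,\|x\|/\|y\|.$$

In these variables the quantity to be minimized is a constant plus two squares, as (2.1) shows. This is why no calculus is needed.

## 3. THE MINIMAL PERTURBATIONS.

Theorem 2.1 can be put in a form that does not require knowing in advance whether (1.3) is strict.

**COROLLARY 3.1.** If $A\in R^{n\times n}$ is stable and $n\ge2$, then

$$\beta_R(A)^2=\min\Big\{\,\sigma_{min}(A)^2,\ \min_{r,t\ \text{orthonormal}}f(r,t)\Big\}.$$

**PROOF.** The derivation of (2.4) did not use the hypothesis $\beta_R(A)<\sigma_{min}(A)$. Together with (1.3), it shows that the left side is at most the right side. If equality holds in (1.3), the first term on the right equals $\beta_R(A)^2$. Otherwise the second does, by Theorem 2.1. Q.E.D.

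The case of equality in (2.7) determines the perturbations themselves.

**COROLLARY 3.2.** Let $A\in R^{n\times n}$ be stable with $\beta_R(A)<\sigma_{min}(A)$. The minimal perturbations are exactly the matrices $F(r,t)$ for which $(r,t)$ minimizes $f$ over all orthonormal pairs. Every such pair has $ab<0$, and $A+F(r,t)$ has the eigenvalues $\pm i\sqrt{-ab}$.

**PROOF.** If $(r,t)$ minimizes $f$, then $A+F$ is unstable and $\|F\|_F=\beta_R(A)$, so $F$ is minimal. By (1.2) and (2.5), the eigenvalues $\pm\sqrt{ab}$ of $A+F$ are nonzero and have non-positive real parts. This forces $ab<0$.

Conversely, let $E$ be minimal and choose $r,t$ as in (2.6). By (2.4), this pair minimizes $f$ and both inequalities in (2.7) are equalities. The first equality says that $E$ vanishes on the orthogonal complement of $\mathrm{span}\{r,t\}$. By (2.1), the second says that $p=a$ and $q=b$. Hence $E=F(r,t)$. Q.E.D.

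**Example 3.1.** Let

$$A=\begin{bmatrix}-1&2\\-2&-1\end{bmatrix}.$$

Its eigenvalues are $-1\pm2i$, and $A^TA=5I$, so $\sigma_{min}(A)^2=5$. For nonzero orthogonal $r,t\in R^2$, the numbers $r^TAt$ and $t^TAr$ have opposite signs and modulus $2\|r\|\,\|t\|$. Thus

$$f(r,t)=5(\|r\|^2+\|t\|^2)-8\|r\|^2\|t\|^2.$$

Every orthonormal pair gives $f=2$, so $\beta_R(A)^2=2<\sigma_{min}(A)^2$ by Corollary 3.1. This distance is attained by $E=I$. Under the normalization $r^Tr+t^Tt=1$, the minimum of $f$ would be $3$, which confirms the misprint noted in §1.

These results simplify the derivation of the formula and remove one of its constraints. The remaining minimization is over a nonconvex set, and we make no claim about solving it efficiently.
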